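# The Broken Adaptive Ridge for Arbitrary Linear Structures: Oracle Properties and a Sharp Jump Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* The broken adaptive ridge (BAR) decides which of a given list of linear combinations of regression coefficients vanish. Dai, Chen and Li (2020) established its oracle property for a tuning parameter $\lambda$ of larger order than the dimension. We consider designs of full column rank and sub-Gaussian errors. Under explicit conditions on the initial value and the signal strength, we show that $\lambda$ of order $(\log r)/\kappa$ suffices, where $r\to\infty$ is the rank and $\kappa\ge1$ is the matroid strength of the vanishing combinations. The leading constant cannot be lowered in general. Consequently, BAR exactly recovers the patterns of step signals, piecewise linear trends, images with regular regions, and large subgroups once the nonzero combinations exceed a multiple of $\sqrt{\log n}$. The earlier theorem requires more than $n^{3/4}$. For a Gaussian sequence with well-separated jumps and $\lambda/\log n\to\infty$, we also find the sharp minimum jump size that guarantees the oracle property of BAR fusion started from the ridge estimator. This threshold has three phases. For a single jump it equals $\sigma\sqrt{2\log\lambda}$, which can be as small as $\{1+o(1)\}\sigma\sqrt{2\log\log n}$.

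*Key words and phrases:* Change point, matroid strength, oracle estimator, reweighted $\ell_2$-penalization.

## 1. Introduction

Many patterns in regression coefficients are described by linear equations. A sparse vector has many zero coordinates, a step signal or an image has many zero differences, and a piecewise linear trend has many zero second differences. The fused lasso (Tibshirani *et al.*, 2005) seeks such patterns with an $\ell_1$-penalty, but it can fail to identify them, for instance when successive jumps have the same sign (Rojas and Wahlberg, 2014). Reweighted ridge regression is a simple nonconvex alternative. It has been applied to segmentation by Rippe *et al.* (2012) and Frommlet and Nuel (2016), and to graphs by Goepp and van de Kassteele (2022).

Most of the theory for this iteration concerns variable selection. Frommlet and Nuel (2016) solved the orthogonal case, and Dai *et al.* (2018) proved the oracle property (Fan and Li, 2001) in diverging dimension. Cubadda *et al.* (2026) used the fixed-point equations to obtain error bounds in high-dimensional autoregressions with a logarithmic tuning parameter. These results penalize individual coordinates.

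For general linear combinations, the best result known to us is Theorem 1 of Dai, Chen and Li (2020), hereafter DCL. With $p_n$ coefficients and $q_n$ nonzero combinations of size at least $b_n$, it assumes
$$
\lambda_n/p_n\to\infty,\qquad \lambda_nq_n/(b_n^2\sqrt n)\to0,\qquad p_n/(nb_n^2)\to0. \tag{1.1}
$$
The main applications in DCL have the identity design. After the rescaling needed for their eigenvalue condition, (1.1) then requires jumps of larger order than $n^{3/4}q_n^{1/2}$ noise standard deviations.

We strengthen this theorem in three ways. First, for sub-Gaussian errors, we replace the dimension in the first part of (1.1) with the logarithm of a rank, divided by a measure of redundancy among the vanishing combinations. The number and conditioning of the combinations do not enter this bound, and the signal conditions are relaxed as well (Theorem 1). Second, we verify the new conditions in four denoising problems at signal size $C\sqrt{\log n}$ (Theorem 2). Third, for well-separated jumps in Gaussian noise, we follow the whole trajectory of the iteration and find the exact threshold for the minimum jump size (Theorem 3). This threshold can be far below the largest noise difference. In that case the estimated jump may first shrink by a large factor and recover only later, which an invariant neighborhood of the truth cannot describe.

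Section 2 recalls the procedure, and Section 3 gives the general oracle theorem. Section 4 treats denoising, and Section 5 discusses limitations. The proofs follow in the Supplementary Material.

## 2. Broken adaptive ridge procedure

Let $y=X\beta_0+\varepsilon$, where $X$ is a deterministic $n\times p_n$ matrix of full column rank. The case $p_n=n$ is allowed. The errors are independent, with a common fixed law of mean zero and variance $\sigma^2\in(0,\infty)$. We call them sub-Gaussian if $\mathbb E e^{s\varepsilon_1}\le e^{\bar\sigma^2s^2/2}$ for some $\bar\sigma$ and all $s$. The Euclidean norm is $\|\cdot\|$.

Let $d_1,\dots,d_{K_n}$ be arbitrary nonzero vectors, called *contrasts*. For $\lambda_n>0$, put
$$
g(\tilde\beta)=\arg\min_\beta\Big\{\|y-X\beta\|^2+\lambda_n\sum_{k=1}^{K_n}\frac{(d_k'\beta)^2}{(d_k'\tilde\beta)^2}\Big\}. \tag{2.1}
$$
A term with zero denominator is read as the constraint $d_k'\beta=0$. The BAR estimator $\hat\beta$ is the limit of $\hat\beta^{(t+1)}=g(\hat\beta^{(t)})$. The usual initial value is the ridge estimator $(X'X+\xi I)^{-1}X'y$, with $\xi\ge0$.

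**Example 2.1** (*Fusion on a graph*). The contrasts are the differences along the edges of a graph. A chain gives signal approximation, a grid gives image denoising, and the complete graph gives subgroup identification. This is *BAR fusion*. Adding all coordinate vectors to the list gives the *fused BAR*. A *block* is a connected component of the graph formed by the edges on which $\beta_0$ does not change.

**Example 2.2** (*Trend filtering*). The contrasts are $\beta_{i-1}-2\beta_i+\beta_{i+1}$, for $1<i<n$.

## 3. Oracle properties

Write $\theta_k=d_k'\beta_0$, $S=\{k:\theta_k\ne0\}$, and $N=\{k:\theta_k=0\}$. To avoid trivial cases, let both sets be nonempty. Put $q_n=|S|$ and $b_n=\min_{k\in S}|\theta_k|$. For a set $J$ of indices, define
$$
V_J=\{\beta:d_k'\beta=0\text{ for }k\in J\},\qquad \Omega_J=U(U'X'XU)^{-1}U',
$$
where the columns of $U$ form a basis of $V_J$. The oracle estimator is $\hat\beta^\circ=\Omega_NX'y$.

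Let $\operatorname{rk}(J)$ be the rank of $\{d_k:k\in J\}$, and set
$$
r_n=\operatorname{rk}(N),\qquad \kappa_n=\min_{J\subset N,\ \operatorname{rk}(J)<r_n}\frac{|N\setminus J|}{r_n-\operatorname{rk}(J)} .
$$
The number $\kappa_n\ge1$ is the *strength* of the null contrasts; see Cunningham (1985) for graphs. It is the smallest number of null constraints that must be dropped per degree of freedom gained.

Let $W$ be the orthogonal complement of $V_N$ in the inner product $u'X'Xv$, and let $v(\beta)$ be the projection of $\beta$ on $W$ in this inner product. Write $\|v\|_N=\#\{k\in N:d_k'v\ne0\}$. For a constant $c_0\in(0,1/2]$, define
$$
\mathfrak B=\{\beta:\tfrac12\le d_k'\beta/\theta_k\le\tfrac32,\ k\in S\}\ \subset\ \mathfrak R=\{\beta:|d_k'\beta|\ge c_0|\theta_k|,\ k\in S\}.
$$
Signal strength enters through three quantities:
$$
E_n=\max_{J\subset N,\,k\in S}\frac{|d_k'\Omega_JX'\varepsilon|}{|\theta_k|},\qquad
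h_n=\lambda_n\max_{J\subset N,\,k\in S}\sum_{l\in S}\frac{|d_k'\Omega_Jd_l|}{|\theta_k\theta_l|},
$$
$$
\omega_n=\sup_{\beta\in\mathfrak B,\ v=v(\beta)\ne0}\frac{\lambda_n\big|\sum_{k\in S}d_k'v/d_k'\beta\big|}{\lambda_n\|v\|_N+\|Xv\|^2}.
$$
We impose three conditions.

(B1) $P(\hat\beta^{(0)}\in\mathfrak R)\to1$.

(B2) $P(E_n\le1/4)\to1$. For large $n$, $h_n\le c_0^2/6$ and $\omega_n\le\omega$, where $\omega<1$ is a constant.

(B3) Either $\kappa_n\lambda_n/r_n\to\infty$, or the errors are sub-Gaussian, $\kappa_n\lambda_n\to\infty$, and, for some $\eta>0$,
$$
(1-\omega)^2\lambda_n\ge\Big(\frac12+\eta\Big)\frac{\bar\sigma^2\log r_n}{\kappa_n}. \tag{3.1}
$$

Condition (B1) asks only that the initial value not be too small on the true contrasts. It need not be consistent. In (B2), $E_n$ is the largest relative error of a true contrast over all correct submodels, a maximum of the kind used by Berk *et al.* (2013). The quantity $h_n$ bounds the relative shrinkage of the true contrasts, and $\omega_n$ measures how much this shrinkage disturbs the null ones. Condition (B3) replaces $\lambda_n/p_n\to\infty$.

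**Lemma 1.** *If $E_n\le1/4$ and $h_n\le c_0^2/6$, then $g$ maps $\mathfrak R$ into $\mathfrak B$.*

**Lemma 2.** *For every $y$ and every initial value, the iterates are bounded, and each of their limit points is a fixed point of $g$.*

**Remark 1.** Lemma 1 uses the fact that a generalized ridge estimator is an average of restricted least-squares estimators (Leamer and Chamberlain, 1976; Ben-Tal and Teboulle, 1990). Lemma 2 adapts the usual majorization argument (Hunter and Li, 2005). An additional step is needed because the logarithmic objective is unbounded below and the contrasts may be linearly dependent.

Spurious fixed points are controlled by
$$
\Lambda_n=\sup_{v\in W\setminus\{0\}}\frac{(\varepsilon'Xv)^2}{\|Xv\|^2\,\|v\|_N}.
$$

**Lemma 3.** *We have $\kappa_n\Lambda_n=O_p(r_n)$. For sub-Gaussian errors, $0<s<1$, and $x>0$, with probability at least $1-(e^x-1)^{-1}$,*
$$
\kappa_n\Lambda_n\le\frac{2\bar\sigma^2}{s}\Big\{\log r_n+3x+\frac32\log\frac1{1-s}\Big\}.
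$$

**Remark 2.** The proof borrows the random contraction of Karger and Stein (1996); see Karger (1998) and Quanrud (2024) for related results on matroids. We use it to average a chi-squared bound over random subspaces.

**Theorem 1** (Oracle property). *Assume (B1)–(B3). With probability tending to one:*

(i) *The iterates converge, and $\hat\beta$ is the only fixed point of $g$ in $\mathfrak R$.*

(ii) *We have $\operatorname{sgn}(d_k'\hat\beta)=\operatorname{sgn}(\theta_k)$ for every $k$, and*
$$
\hat\beta=\hat\beta^\circ-\lambda_n\Omega_N\sum_{k\in S}\frac{d_k}{d_k'\hat\beta}. \tag{3.2}
$$

*Moreover:*

(iii) *Let $a_n$ satisfy $s_n^2=\sigma^2a_n'\Omega_Na_n>0$ and $\lambda_n\sum_{k\in S}|a_n'\Omega_Nd_k/\theta_k|=o(s_n)$. Then $a_n'(\hat\beta-\hat\beta^\circ)=o_p(s_n)$. If, in addition, the errors are Gaussian or $\|X\Omega_Na_n\|_\infty=o(s_n)$, then $a_n'(\hat\beta-\beta_0)/s_n\to\mathcal N(0,1)$ in distribution.*

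**Remark 3** (Comparison with DCL). Besides (1.1), DCL assume that the eigenvalues of $X'X/n$ are bounded away from zero and infinity, that $\max_{k\in S}\|d_k\|=O(1)$, and that $\|\hat\beta^{(0)}-\beta_0\|=O_p(\sqrt{p_n/n})$. These assumptions give (B1) and the first alternative of (B3). Since $\Omega_J\preceq(X'X)^{-1}$, the Cauchy–Schwarz inequality gives
$$
E_n=O_p\Big(\frac{\sqrt{p_n}}{b_n\sqrt n}\Big),\qquad h_n=O\Big(\frac{\lambda_nq_n}{nb_n^2}\Big),\qquad \omega_n=O\Big(\frac{\sqrt{\lambda_n}\,q_n}{b_n\sqrt n}\Big).
$$
The bias term in (iii) is $O\{s_n\lambda_nq_n/(b_n\sqrt n)\}$. Thus, for bounded $b_n$, their conditions imply (B2) and the bias condition. The region $\mathfrak R$ eventually contains any ball of radius $o(b_n)$ about $\beta_0$.

Their normal limit also needs a restriction on $b_n$. With one coefficient, $X'X=n$, $b_n\to\infty$, and $\lambda_n=b_n\sqrt n$, condition (1.1) holds, but the bias is asymptotic to $n^{-1/2}$. A Lindeberg condition, such as the one in (iii), is in general needed for the oracle estimator itself.

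**Remark 4** (Sharpness of (3.1)). The factor $1/(2\kappa_n)$ cannot be lowered, for any integer strength. Take $X=I$, Gaussian errors, and $\hat\beta^{(0)}=y$. Let one coordinate be very large, and list each of the other $r_n\to\infty$ coordinates $\kappa_n$ times as a null contrast. Then $\omega_n=0$. Each null coordinate follows the scalar recursion $z\mapsto y_iz^2/(z^2+\kappa_n\lambda_n)$, as in Frommlet and Nuel (2016). This recursion preserves $|z|\ge|y_i|/2$ if $y_i^2\ge4\kappa_n\lambda_n$. Such a coordinate exists with probability tending to one when $\kappa_n\lambda_n\le(1/2-\eta)\sigma^2\log r_n$.

## 4. Signal approximation and image processing

In this section, $X=I_n$, and the initial value is the ridge estimator $y/(1+\xi)$, where $0\le\xi\le\xi_0$ for a constant $\xi_0$.

### 4.1. Exact recovery of patterns

In a two-dimensional grid, a *run* is a maximal horizontal or vertical string of consecutive pixels in one block. A block is *$K_0$-regular* if, for every $l\ge1$, it has at most $K_0l$ runs of length at most $l$. For example, rectangles of any size with aspect ratio at most $K_0-1$ are $K_0$-regular.

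**Theorem 2.** *Let the errors be sub-Gaussian, and fix $A>\bar\sigma^2/2$ and $K_0\ge2$. Consider any of the following:*

(a) *BAR fusion or the fused BAR on a chain, with $\lambda_n=A\log n$;*

(b) *BAR fusion or the fused BAR on a grid with $K_0$-regular blocks, with $\lambda_n=A\log n$;*

(c) *the trend filter of Example 2.2, with $\lambda_n=A\log n$;*

(d) *BAR fusion on the complete graph with blocks of size at least $n/K_0$, with $\lambda_n=2K_0A(\log n)/n$.*

*There is a constant $C=C(A,\bar\sigma,K_0,\xi_0)$ such that $b_n\ge C\sqrt{\log n}$ implies (B1)–(B3). In particular, BAR then converges and recovers the true pattern with probability tending to one.*

**Remark 5.** There is no separate restriction on $q_n$. The order $\sqrt{\log n}$ is unavoidable in general, because no method can locate a single spike of height $o(\sqrt{\log n})$ in Gaussian noise. In case (d), the strength is of order $n$, which allows $\lambda_n\to0$. Normality of a given functional requires the additional conditions of Theorem 1(iii). For BAR fusion on a chain, these hold for the level of any block whose length is of larger order than $\log n$.

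### 4.2. The sharp threshold for 1D BAR fusion

When the blocks are long, much smaller jumps can be recovered. Define $\Delta_n>0$ by
$$
\Delta_n^2=\begin{cases}
\big(2\sqrt{\log q_n}+\sqrt{2\log\lambda_n}\big)^2, & q_n\le\lambda_n^{1/2},\\[2pt]
8\log q_n+4\log\lambda_n, & \lambda_n^{1/2}\le q_n\le\lambda_n,\\[2pt]
12\log q_n, & q_n\ge\lambda_n.
\end{cases} \tag{4.1}
$$

**Theorem 3** (Sharp jump threshold). *Consider BAR fusion on a chain with Gaussian errors. Suppose that $\lambda_n/\log n\to\infty$ and that every block has length at least $\lambda_n^6$. Fix $\eta\in(0,1/3]$.*

(i) *If $b_n\ge(1+\eta)\sigma\Delta_n$, then, with probability tending to one, the iterates converge and $\hat\beta$ has exactly the true jump locations and signs. On the same event, its level $\hat\beta_B$ on each block $B$ satisfies*
$$
|\hat\beta_B-\bar y_B|\le4\lambda_n/(b_n|B|),
$$
*where $\bar y_B$ is the block mean. Hence $|B|^{1/2}(\hat\beta_B-\beta_{0,B})/\sigma\to\mathcal N(0,1)$ for any sequence of blocks.*

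(ii) *For any such jump locations, there are signals with $b_n=(1-\eta)\sigma\Delta_n$ for which, with probability tending to one, $\lim_t d_\tau'\hat\beta^{(t)}=0$ at some true jump $\tau$. If $q_n=1$, this holds for every signal with this jump size.*

**Remark 6.** The proof shows that a jump competes only with the raw differences $|y_{i+1}-y_i|$ within a distance of roughly $\sqrt{\lambda_n}$. In the first two phases of (4.1), the most dangerous competitor is independent of the raw difference at the jump. In the third, it is an immediate neighbor. For bounded $q_n$ and $\lambda_n=\log n\log\log n$, the threshold is asymptotic to $\sigma\sqrt{2\log\log n}$.

**Remark 7.** The threshold is a property of the ridge-started algorithm. Optimal rates over all change-point procedures are given by Verzelen *et al.* (2023). When $q_n\to\infty$, no method can guarantee exact recovery below $(1-\eta)\sigma\sqrt{8\log q_n}$. Indeed, even with known levels, assigning one observation next to each jump amounts to $q_n$ independent tests, each with Bayes error $P\{\mathcal N(0,1)>b_n/(2\sigma)\}$. For $q_n\ge\lambda_n$, BAR is therefore within a factor $\sqrt{3/2}$ of this bound.

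## 5. Discussion

The tuning parameter that BAR needs is controlled by the rank and the strength of the null contrasts. This extends its oracle theory to denoising problems at logarithmic signal strength, and on a chain the minimum jump size can be determined to first order.

Our results assume a design of full column rank and a common tuning parameter for all contrasts, as does the theorem of DCL. The exponent 6 in Theorem 3 has not been optimized. For $q_n>1$, the necessity statement is a worst-case one, and its proof uses jumps of unequal sizes. A different initial value may lead to a different threshold.

## Supplementary Material

We drop the subscript $n$ where convenient. For a current value $\beta$, write $z_k=d_k'\beta$, $\beta^+=g(\beta)$, and $z_k^+=d_k'\beta^+$. The first-order condition for (2.1) is
$$
v'X'(y-X\beta^+)=\lambda\sum_{k:z_k\ne0}\frac{z_k^+\,d_k'v}{z_k^2} \tag{S.1}
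$$
for all $v$ such that $d_k'v=0$ whenever $z_k=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### S1. Proofs for Section 3

**Proof of Lemma 1.** For weights $w_k\in[0,\infty]$, $k\in N$, let $\Omega(w)u$ minimize
$$
\|X\beta\|^2+\sum_{k\in N}w_k(d_k'\beta)^2-2u'\beta,
$$
where an infinite weight is a constraint. Fix all weights except $w_k$. Let $\Omega^0$ be the matrix at $w_k=0$, and put $\nu=d_k'\Omega^0d_k$. If $\nu=0$, then $\Omega(w)$ does not depend on $w_k$. Otherwise, the Sherman–Morrison formula on the constrained subspace gives
$$
\Omega(w)=\Omega^0-\frac{w_k\nu}{1+w_k\nu}\,\frac{\Omega^0d_kd_k'\Omega^0}{\nu}.
$$
This is a convex combination of the values at $w_k=0$ and $w_k=\infty$. By induction, $\Omega(w)$ is a convex combination of the matrices $\Omega_J$, $J\subset N$. In particular, $\Omega(w)X'X\beta_0=\beta_0$.

Take $\beta\in\mathfrak R$ and $w_k=\lambda/z_k^2$. By (S.1),
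$$
\beta^+-\beta_0=\Omega(w)X'\varepsilon-\lambda\Omega(w)\sum_{l\in S}d_lz_l^+/z_l^2 .
$$
Hence $m=\max_{k\in S}|z_k^+/\theta_k-1|$ satisfies
$$
m\le E_n+h_nc_0^{-2}(1+m)\le1/4+(1+m)/6,
$$
so $m\le1/2$. ∎

**Proof of Lemma 2.** In this proof, constants may depend on $X$, $y$, $\lambda$, and the contrasts. Put $\rho_k=z_k^+/z_k$, with $\rho_k=0$ if $z_k=0$. Comparison with the zero vector in (2.1) gives
$$
\|y-X\beta^+\|^2+\lambda\sum_k\rho_k^2\le\|y\|^2.
$$
Thus, the iterates and all $\rho_k$ are bounded.

*Step 1: each contrast tends to zero geometrically or stays away from zero.* Let $Z$ be a set of indices, and put $a=\max_{k\in Z}|z_k|$. Suppose that
$$
0<a\le\delta\quad\text{and}\quad a\le\delta|z_l|\ \text{ for all } l\notin Z. \tag{S.2}
$$
Let $v$ be the Euclidean projection of $\beta^+$ on $\operatorname{span}\{d_k:k\in Z\}$. Then $d_k'v=z_k^+$ on $Z$, and so $\|v\|\le Ca$. This $v$ is admissible in (S.1), which yields $\sum_{k\in Z}\rho_k^2\le C\delta$. Fix $\delta\in(0,1)$ so small that $C\delta\le1/4$. Then (S.2) implies $|z_k^+|\le|z_k|/2$ for all $k\in Z$.

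Define
$$
\Phi_k(\beta)=\min_{Z\ni k}\ \delta^{|Z|}\max_{l\in Z}|z_l|,\qquad\text{so that}\qquad \delta^K|z_k|\le\Phi_k(\beta)\le|z_k|.
$$
If $0<\Phi_k(\beta)\le\delta^{K+1}$, a minimizing set $Z$ satisfies (S.2); the second inequality follows by comparison with $Z\cup\{l\}$. Hence $\Phi_k(\beta^+)\le\Phi_k(\beta)/2$. A zero contrast stays zero. Therefore, either $z_k^{(t)}=O(2^{-t})$, or $|z_k^{(t)}|>\delta^{K+1}$ for all $t$.

*Step 2: descent.* Now let $Z$ be the set of contrasts that tend to zero, and put
$$
F(\beta)=\|y-X\beta\|^2+\lambda\sum_{k\notin Z}\log z_k^2 .
$$
This function is bounded along the iterates. The Euclidean projection $\bar\beta^{(t)}$ of $\hat\beta^{(t)}$ on $V_Z$ is feasible in (2.1) and lies within $O(2^{-t})$ of $\hat\beta^{(t)}$. Compare it with the minimizer, discard the penalties indexed by $Z$, and use $\rho_k^2\ge1+\log\rho_k^2$. This gives
$$
F(\hat\beta^{(t+1)})+\|X(\hat\beta^{(t+1)}-\bar\beta^{(t)})\|^2\le F(\hat\beta^{(t)})+O(2^{-t}).
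$$
Summing over $t$ shows that $\hat\beta^{(t+1)}-\hat\beta^{(t)}\to0$. The zero contrasts of any limit point are exactly those in $Z$. Passing to the limit in (S.1), with $v\in V_Z$, shows that the limit point is fixed. ∎

**Proof of Lemma 3.** Note that $\dim W=r$. For $v\in W\setminus\{0\}$, the null contrasts vanishing at $v$ have rank less than $r$, so $\alpha:=\|v\|_N/\kappa\ge1$. Let $P_{XW}$ be the orthogonal projection on $XW$. Then $\kappa\Lambda\le\|P_{XW}\varepsilon\|^2$, which has mean $\sigma^2r$. This proves the first claim.

Independently of $\varepsilon$, construct random subspaces $W=W_r\supset\dots\supset W_1$, with $\dim W_i=i$, as follows. Given $W_i$, choose $k$ uniformly among the null contrasts that do not vanish on $W_i$, and put $W_{i-1}=W_i\cap d_k^\perp$. The null contrasts that vanish on $W_i$ also vanish on $V_N\oplus W_i$, so their rank is at most $r-i$. Hence there are at least $\kappa i$ choices.

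Fix $v\in W\setminus\{0\}$, and let $m=\min(r,\lceil2\alpha\rceil)\le3\alpha$. Given $v\in W_i$, the chance that $v\notin W_{i-1}$ is at most $\alpha/i$. Therefore,
$$
P(v\in W_m)\ge\prod_{i=m+1}^r(1-\alpha/i)\ge r^{-\alpha}. \tag{S.3}
$$
The last inequality is trivial if $m=r$. Otherwise, use $\log(1-u)\ge-u-u^2$ on $[0,1/2]$. The logarithm of the product is then at least $-\alpha\log(r/m)-\alpha^2/m$, and $\alpha/m\le1/2\le\log m$.

Let $Q_m$ be the average of $\exp\{s\|P_{XW_m}\varepsilon\|^2/(2\bar\sigma^2)\}$ over the random subspaces. For a fixed orthogonal projection $\Pi$ of rank $m$ and an independent standard Gaussian vector $Z$,
$$
\mathbb E e^{s\|\Pi\varepsilon\|^2/(2\bar\sigma^2)}=\mathbb E e^{\sqrt s\,Z'\Pi\varepsilon/\bar\sigma}\le\mathbb E e^{s\|\Pi Z\|^2/2}=(1-s)^{-m/2}.
$$
By Markov's inequality, $Q_m\le(1-s)^{-m/2}e^{mx}$ for all $m$, except with probability at most $(e^x-1)^{-1}$. On this event, (S.3) gives, simultaneously for all $v$,
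$$
r^{-\alpha}\exp\Big\{\frac{s(\varepsilon'Xv)^2}{2\bar\sigma^2\|Xv\|^2}\Big\}\le Q_m\le\{(1-s)^{-1/2}e^x\}^{3\alpha}.
$$
Take logarithms and divide by $\alpha$. ∎

**Proof of Theorem 1.** By (B3) and Lemma 3, with $s$ close to one in the sub-Gaussian case, we have $P\{\Lambda<4(1-\omega)^2\lambda\}\to1$. We work on this event and on the events in (B1) and (B2).

Let $\beta\in\mathfrak R$ be a fixed point. Then $\beta\in\mathfrak B$ by Lemma 1. The vector $v=v(\beta)$ satisfies $d_k'v=z_k$ on $N$, so it is admissible in (S.1). Since $v'X'X(\beta-\beta_0)=\|Xv\|^2$, we obtain
$$
\lambda\|v\|_N+\|Xv\|^2=\varepsilon'Xv-\lambda\sum_{k\in S}d_k'v/z_k .
$$
If $v\ne0$, the right side is at most $(\tfrac12\sqrt{\Lambda/\lambda}+\omega)$ times the left side, and this factor is less than one. Hence $v=0$, so $\beta\in V_N$. Now (S.1) shows that $\beta$ satisfies (3.2).

Suppose that $\beta$ and $\tilde\beta$ are two such points. Put $x_k=d_k'\beta/\theta_k$ and $\tilde x_k=d_k'\tilde\beta/\theta_k$, for $k\in S$. By (3.2),
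$$
\|x-\tilde x\|_\infty\le h_n\max_{k\in S}|1/x_k-1/\tilde x_k|\le4h_n\|x-\tilde x\|_\infty .
$$
Since $4h_n<1$, we have $x=\tilde x$, and then $\beta=\tilde\beta$ by (3.2).

By Lemmas 1 and 2, the iterates are bounded, and all their limit points are fixed points in the closed set $\mathfrak B$. This proves (i) and (ii). The first claim of (iii) follows from (3.2) and $|d_k'\hat\beta|\ge|\theta_k|/2$. Finally, $a_n'(\hat\beta^\circ-\beta_0)=(X\Omega_Na_n)'\varepsilon$ has variance $s_n^2$. It is either exactly normal or satisfies the Lindeberg condition. ∎

### S2. Proof of Theorem 2

*Step 1: bounds on $E_n$ and $h_n$.* Here $\Omega_J$ is the orthogonal projection on $V_J$. In cases (a), (b), and (d), it averages or annihilates the coordinates in each cell of a partition. Its $\ell_\infty$ operator norm is therefore at most one.

In case (c), this norm is at most three, by a discrete form of an argument of Ciesielski (1963). The space $V_J$ has a basis of nonnegative piecewise linear hat functions $\phi_j$, which sum to one. A side of length $l$ of a hat contributes
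$$
\sum_{i=1}^{l-1}\{(i/l)^2-\tfrac23\,i/l\}=\tfrac1{6l}-\tfrac16
$$
to $\phi_j'\phi_j-\frac23\phi_j'\mathbf 1$, and the peak contributes $1/3$. Hence
$$
\phi_j'\phi_j\ge\tfrac23\,\phi_j'\mathbf 1,\qquad \sum_{l\ne j}\phi_j'\phi_l\le\tfrac13\,\phi_j'\mathbf 1. \tag{S.4}
$$
If $\Omega_Ju=\sum_j c_j\phi_j$, the normal equation at the largest $|c_j|$ gives $|c_j|\le3\|u\|_\infty$.

By symmetry, the same bounds hold for the $\ell_1$ operator norm. Also, $\|d_k\|_1\le4$. Thus
$$
E_n\le12\|\varepsilon\|_\infty/b,\qquad h_n\le12\lambda b^{-2}\max_i\sum_k|d_{ki}|\le C(\log n)/b^2,
$$
because the maximum is at most 5 in (a)–(c) and at most $n$ in (d). Moreover, $\|\varepsilon\|_\infty\le2\bar\sigma\sqrt{\log n}$ with probability tending to one. Taking $J=\emptyset$ shows that $E_n\le1/4$ implies $\hat\beta^{(0)}\in\mathfrak R$, with $c_0=1/(2+2\xi_0)$.

*Step 2: bound on $\omega_n$.* Let $S_1\subset S$ index the true contrasts that are differences, as opposed to coordinates. We show that
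$$
\Big(\sum_{k\in S_1}|d_k'v|\Big)^2\le\Gamma\,\|v\|_N\|v\|^2,\qquad v\in W, \tag{S.5}
$$
with $\Gamma\le C$ in (a)–(c) and $\Gamma\le Cn$ in (d).

In (a) and (b), split each block into the level sets $L$ of $v$, and keep those on which $v\ne0$. Each of these has $\|\mathbf 1_L\|_N\ge1$, since otherwise $\mathbf 1_L\in V_N$ would be orthogonal to $v$. Also, $\sum_L\|\mathbf 1_L\|_N\le2\|v\|_N$. Let $s(L)$ count the edges of $S_1$ incident to $L$. By the Cauchy–Schwarz inequality, it suffices to show that $s(L)^2\le C|L|\,\|\mathbf 1_L\|_N$.

On a chain, $s(L)\le2$. On a grid, $s(L)\le2(m_1+m_2)$, where $m_1$ counts the runs contained in $L$ and $m_2$ counts the other runs that meet $L$. The $j$th shortest run of the first kind has length at least $j/K_0$, and their total length is at most $2|L|$. Thus $m_1^2\le4K_0|L|$. Each run of the second kind contains a null edge leaving $L$, so $m_2\le\min(\|\mathbf 1_L\|_N,2|L|)$. This proves (S.5) in both cases.

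In (c), let $1=\tau_0<\dots<\tau_{q+1}=n$ be the true knots and endpoints. Put $c_j=v_{\tau_j}$ and $m=\|v\|_N$. Call $[\tau_j,\tau_{j+1}]$ *bent* if $v$ is not linear on it. At most $m$ intervals are bent. If $\tau_j$ is not an endpoint of a bent interval, then $\phi_j'v=0$ and (S.4) give $|c_j|\le\frac12\max(|c_{j-1}|,|c_{j+1}|)$, with missing terms omitted. Iterating this inequality gives
$$
|c_j|\le\max_l2^{-|j-l|}|c_l|,
$$
where $l$ ranges over the endpoints of bent intervals. Hence $\sum_j|c_j|\le3\sqrt{2m}\|v\|$. On an unbent interval, $|v_{\tau_j+1}|+|v_{\tau_{j+1}-1}|\le|c_j|+|c_{j+1}|$. Over the bent intervals, these terms sum to at most $2\sqrt m\|v\|$. Therefore, $\sum_{k\in S}|d_k'v|\le19\sqrt m\|v\|$.

In (d), let $m$ count the vertices whose level set occupies at most half of their block. Since $v$ sums to zero on each block, these vertices carry at least half of $\|v\|_1$. Thus
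$$
\sum_{k\in S}|d_k'v|\le n\|v\|_1\le2n\sqrt m\|v\|.
$$
Also, $\|v\|_N\ge mn/(4K_0)$, so (S.5) holds with $\Gamma=16K_0n$.

For the fused BAR, we must also handle the coordinates in each block $B$ on which $\beta_0\ne0$. There, $v_i=\beta_i-\bar\beta_B$ and $\sum_{i\in B}v_i=0$. For $\beta\in\mathfrak B$,
$$
\Big|\sum_{i\in B}\frac{v_i}{\beta_i}\Big|=\sum_{i\in B}\frac{v_i^2}{\beta_i\bar\beta_B}\le\frac4{b^2}\sum_{i\in B}v_i^2 .
$$
In all cases, therefore, $\omega_n\le\sqrt{\lambda\Gamma}/b+4\lambda/b^2$. This is as small as we wish when $b/\sqrt{\log n}$ exceeds a large constant.

*Step 3: the tuning parameter.* In (a)–(c), condition (B3) follows from $\kappa\ge1$, $r\le n$, and $A>\bar\sigma^2/2$, on taking $\omega$ small. In (d), splitting a block $B$ into $j$ parts of sizes $n_i$ cuts $\frac12\sum_i n_i(|B|-n_i)\ge|B|(j-1)/2$ edges and lowers the rank by $j-1$. Hence $\kappa\ge n/(2K_0)$, and again $\kappa\lambda\ge A\log n$. ∎

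### S3. Proof of Theorem 3

By rescaling, we take $\sigma=1$. This changes $\lambda$ by a constant factor and $\Delta$ by a factor $1+o(1)$. The blocks then have length at least $c\lambda^6$, which is all we use.

Let $D$ be the first-difference matrix, so that $z_i=\beta_{i+1}-\beta_i$. Put
$$
\mu_i=z_i^2/\lambda,\qquad G=\{DD'+\operatorname{diag}(\mu)\}^{-1},\qquad u=GDy .
$$
The vector $y-D'u$ has differences $\mu_iu_i$ and satisfies (S.1), so it equals $\beta^+$. Hence
$$
z_i^+=\mu_iu_i,\qquad u_i=\sum_{\tau\in S}\theta_\tau G_{i\tau}+(GD\varepsilon)_i. \tag{S.6}
$$
This update is continuous in $z$. Let $T_i$ be the maximum of $|I|^{-1/2}|\sum_{j\in I}\varepsilon_j|$ over the intervals $I$ that end at $i$ or start at $i+1$.

**Lemma S1.** *For every $\mu\ge0$, the following hold.*

(a) *The function $j\mapsto G_{ij}$ is positive, increases up to $i$, and decreases afterward. It is 1-Lipschitz when extended by $G_{i0}=G_{in}=0$. If $k$ lies between $i$ and $j$, then $G_{ij}=G_{ik}G_{kj}/G_{kk}$.*

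(b) *We have $\sum_j\mu_jG_{ij}\le1$. For integers $1\le l\le\min(i,n-i)$, we have $1/G_{ii}\le2/l+\sum_{|j-i|<l}\mu_j$.*

(c) *For $i\ne j$, $G_{ij}\le G_{ii}G_{jj}/|i-j|$.*

(d) *$|(GD\varepsilon)_i|\le2\min(T_i\sqrt{G_{ii}},\ \|\varepsilon\|_\infty G_{ii})$.*

*Proof.* Let $f$ and $\tilde f$ solve $x_{j+1}-2x_j+x_{j-1}=\mu_jx_j$, with $f_0=\tilde f_n=0$ and $f_1,\tilde f_{n-1}>0$. Both are convex, $f$ increases, and $\tilde f$ decreases. Normalize their constant Wronskian $f_{j+1}\tilde f_j-f_j\tilde f_{j+1}$ to one. Direct substitution gives $G_{ij}=f_{\min(i,j)}\tilde f_{\max(i,j)}$. Thus, row $i$ is convex on each side of $i$. By its defining equation at $i$, the two absolute slopes next to $i$ add up to $1-\mu_iG_{ii}$. This proves (a).

Sum the equations for row $i$ over an interval containing $i$. It follows that $\sum_j\mu_jG_{ij}$ over the interval, plus the two absolute slopes leaving the interval, equals one. For the interval $|j-i|<l$, each of these slopes is at most $G_{ii}/l$, by convexity. This proves (b).

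For $j<i$, the solution $k\mapsto f_k\tilde f_j-f_j\tilde f_k$ equals zero at $j$ and one at $j+1$, and is convex thereafter. Hence $f_i\tilde f_j\ge i-j$. Since $G_{ii}G_{jj}=f_i\tilde f_jG_{ij}$, (c) follows.

Finally, $(GD\varepsilon)_i=\sum_k(G_{i,k-1}-G_{ik})\varepsilon_k$. On either side of $i$, the weights have one sign. Their absolute values, read outward, satisfy $1\ge c_1\ge c_2\ge\dots$ and $\sum_lc_l=G_{ii}$. Summation by parts and the Cauchy–Schwarz inequality bound the contribution of that side by
$$
T_i\sum_l(c_l-c_{l+1})\sqrt l\le T_i\sqrt{c_1G_{ii}}.
$$
It is also at most $\|\varepsilon\|_\infty G_{ii}$. ∎

For a large constant $C_1$, put
$$
\gamma=\sqrt{\log(q\lambda)},\qquad w=\lceil\lambda^3\rceil,\qquad \ell=\lceil\sqrt\lambda+C_1\gamma^2\rceil,\qquad Y_i=\varepsilon_{i+1}-\varepsilon_i .
$$
Then $\gamma\to\infty$, $\gamma^2=o(\lambda)$, $\ell=o(\lambda)$, $\Delta\asymp\gamma$, and $\Delta^2\ge12\log q$.

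**Lemma S2.** *With probability tending to one:*

(a) *$\max_iT_i\le C\sqrt{\log n}$, and $|Y_i|\le2T_i\le C\gamma$ within distance $2w$ of $S$. Also, $\max_{\tau\in S}|Y_\tau|\le0.6\Delta$.*

(b) *$c\ell\le\sum_{i\in I}Y_i^2\le C\ell$ for every interval $I$ of $\ell$ indices within distance $2w$ of $S$.*

*Moreover, let $S'\subset S$ be deterministic with $|S'|\ge q/2$, and let $2\le R\le w$ satisfy $2\log R=\log\lambda+o(\gamma^2)$. Then*
$$
\max_{\tau\in S'}\ \max_{0<|i-\tau|\le R}\{|Y_i|-\operatorname{sgn}(\theta_\tau)Y_\tau\}=\Delta+o_p(\gamma). \tag{S.7}
$$

*Proof.* The maximal inequality for partial sums, applied over dyadic ranges of lengths, gives $P(T_i>x)\le C(\log n)e^{-x^2/4}$. There are $O(q\lambda^3)$ indices near $S$, and $\log n\le\lambda$. Union bounds give the claims about $T_i$. They also give $\max_{\tau\in S}|Y_\tau|\le2\sqrt{\log q}+o_p(\gamma)$, and $2\sqrt{\log q}\le\Delta/\sqrt3$. This proves (a).

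In (b), the even and odd terms each sum to twice a chi-squared variable. Each interval therefore fails with probability at most $Ce^{-c\ell}$, which suffices when $C_1$ is large.

For (S.7), note that the neighborhoods of different jumps are independent. If $|i-\tau|=1$, the variables $\pm Y_i-\operatorname{sgn}(\theta_\tau)Y_\tau$ have variances 2 and 6. The maximum over these pairs is $\sqrt{12\log q}+o_p(\gamma)$.

The other pairs form a two-level random energy model (Derrida, 1985). Put $Z_\tau=-\operatorname{sgn}(\theta_\tau)Y_\tau/\sqrt2$ and $Z_i=Y_i/\sqrt2$. These are independent when $|i-\tau|\ge2$. Let $(x_1,x_2)$ maximize $x_1+x_2$ subject to
$$
x_1^2\le2\log q,\qquad x_1^2+x_2^2\le2\log q+\log\lambda .
$$
By union bounds, all pairs $(Z_\tau,|Z_i|)$ satisfy these constraints up to $o_p(\gamma^2)$. Hence $\max(Z_\tau+|Z_i|)\le x_1+x_2+o_p(\gamma)$.

For the reverse inequality, fix $\delta>0$. For $0\le x=O(\gamma)$, the probability that a standard normal variable exceeds $x-\delta\gamma$ tends to one if $x\le\delta\gamma/2$. Otherwise, it is at least $\exp(-x^2/2+c\gamma^2)$. Therefore, with probability tending to one, at least $\max(1,qe^{-x_1^2/2}/4)$ jumps in $S'$ have $Z_\tau\ge x_1-\delta\gamma$.

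For these jumps, consider $Z_{\tau+2j}$, with $1\le j\le R/2$. Conditionally on all $Z_\tau$, these variables are independent standard normals. Their number is at least $\max[1,\exp\{x_2^2/2-o(\gamma^2)\}]$. Hence one of them exceeds $x_2-\delta\gamma$, with probability tending to one.

Finally, $\sqrt2(x_1+x_2)$ equals $2\sqrt{\log q}+\sqrt{2\log\lambda}$ if $q\le\sqrt\lambda$, and $\sqrt{8\log q+4\log\lambda}$ otherwise. Its maximum with $\sqrt{12\log q}$ is $\Delta$. ∎

From now on, we work on the events of Lemma S2. All $o(1)$ terms are uniform over jumps and iterations. When a jump $\tau$ is fixed, write
$$
\theta=|\theta_\tau|,\qquad a=|z_\tau|,\qquad H=G_{\tau\tau}.
$$

**Proof of Theorem 3(i).**

*Step 1: separating the jumps.* Suppose that $|z_\tau|\ge|\theta_\tau|/\lambda$ at every jump. Lemma S1(b) gives $|\theta_\tau|G_{\tau\tau}\le\lambda^3$ for all $\tau\in S$. For $|i-\tau|\le w$, Lemma S1(a) gives $G_{ii}\le H+w\le3\lambda^3$. By Lemma S1(c) and the spacing of the jumps,
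$$
\sum_{\tau'\in S\setminus\{\tau\}}|\theta_{\tau'}|G_{i\tau'}\le G_{ii}\lambda^3\,\frac{C\log n}{\lambda^6}\le\frac{G_{ii}}{\lambda^2}\le\sqrt{G_{ii}} . \tag{S.8}
$$
Together with Lemma S1(d), this gives a constant $C_0$ such that
$$
|u_i-\theta_\tau G_{i\tau}|\le C_0\gamma\sqrt{G_{ii}},\qquad |i-\tau|\le w. \tag{S.9}
$$
Put $\zeta=C_0\gamma/\sqrt\lambda$. Since $\mu_iG_{ii}\le1$, (S.9) implies
$$
|z_i^+|\le\theta\mu_iG_{i\tau}+\zeta|z_i|,\qquad |i-\tau|\le w. \tag{S.10}
$$
It also implies
$$
z_\tau^+=\{1+o(1)\}\theta_\tau\mu_\tau H\qquad\text{whenever}\quad \gamma^2/(\theta^2H)=o(1). \tag{S.11}
$$
Set $M=1+\lambda^{1/4}/\gamma$. We will use
$$
\zeta M^2\le C(\gamma/\sqrt\lambda+1/\gamma)\to0,\qquad M^3=o(\lambda),\qquad \ell\le CM^2\gamma^2 .
$$

*Step 2: the first iteration.* Initially, $z=Dy/(1+\xi)$. Thus $a\asymp\theta$ by Lemma S2(a), and Step 1 applies. Lemma S1(b), with $l=\ell$, and Lemma S2(b) give
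$$
1/H\le2/\ell+C(\ell+\theta^2)/\lambda\le CM^2\theta^2/\lambda .
$$
Hence $\gamma^2/(\theta^2H)\le C\zeta^2M^2\to0$. By (S.11) and $\mu_\tau H\le1$,
$$
c\theta/M^2\le a_1\le2\theta, \tag{S.12}
$$
where the subscript denotes the iteration.

For $0<|i-\tau|\le w$, let $I$ be the $\ell$ indices next to $i$, on the side away from $\tau$. Lemma S1(a) and (b) give $(G_{ii}-\ell)\sum_{j\in I}\mu_j\le1$. Since $\sum_{j\in I}\mu_j\ge c\ell/\lambda$, we get $G_{ii}\le C\ell$. Also, $\sqrt{\mu_i}\le C\zeta$. The error term in (S.9) therefore contributes at most
$$
C_0\gamma\mu_i\sqrt{G_{ii}}\le C\gamma\zeta\min(1,\zeta M\gamma)\le C\gamma\zeta/M=:\delta_1
$$
to $|z_i^+|$. The last inequality holds because $M\le2$ if $\gamma\ge\lambda^{1/4}$, and $\zeta M^2\gamma\le C$ otherwise. Consequently,
$$
|z_i^{(1)}|\le\theta\mu_iG_{i\tau}+\delta_1,\qquad
\frac{|z_i^{(1)}|}{a_1}\le\{1+o(1)\}\frac{z_i^2}{z_\tau^2}\frac{G_{i\tau}}H+C\zeta M. \tag{S.13}
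$$

Apply (S.7) with $S'=S$ and $R=\lceil\gamma\ell\rceil$, noting that $2\log R=\log\lambda+O(\log\gamma)$. With probability tending to one, $|(Dy)_\tau|-|Y_i|\ge\eta\Delta/2$ for all $\tau\in S$ and $0<|i-\tau|\le R$. Since $|Y_i|\le C\gamma$, these indices have $|z_i/z_\tau|\le1-\eta'$, for a constant $\eta'\in(0,1)$.

For $R<|i-\tau|\le w$, we have $|z_i/z_\tau|\le C$. Lemma S1(c) gives $G_{i\tau}/H\le C\ell/R\to0$. Thus, $\rho:=\max_{0<|i-\tau|\le w}|z_i|/a$ satisfies $\rho_1\le1-\eta'$ for large $n$.

*Step 3: all later iterations.* Put $\delta_t=\zeta^{t-1}\delta_1$ and $\psi_t=\delta_t\sqrt\lambda/(a_t\theta)$. We prove by induction, simultaneously for all jumps, that
$$
\frac\theta\lambda\le a_t\le2\theta,\qquad \rho_t\le1-\eta',\qquad \psi_t\le C_2M,\qquad \sum_{0<|i-\tau|\le w}(|z_i^{(t)}|-\delta_t)_+\le2\theta. \tag{S.14}
$$
For $t=1$, these follow from Step 2 and Lemma S1(b), with a suitable constant $C_2$.

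Assume (S.14) up to time $t$, and omit that subscript. For $0<|i-\tau|\le w$, we have $z_i^2\le2\rho a(|z_i|-\delta)_++\delta^2$. Lemma S1(b), with $l=\min(w,\lceil\sqrt\lambda/\delta\rceil)$, gives
$$
\lambda/H\le a^2+4\rho a\theta+4\delta\sqrt\lambda+2\lambda/w .
$$
Therefore,
$$
\chi:=\frac\lambda{a\theta H}\le\frac a\theta+4\rho+4\psi+o(1)\le CM. \tag{S.15}
$$
In particular, $\gamma^2/(\theta^2H)\le2\gamma^2\chi/\lambda\to0$. By (S.11), $z_\tau^+$ has the sign of $\theta_\tau$, and
$$
a^+=\{1+o(1)\}a/\chi,\qquad a^+\le2\theta. \tag{S.16}
$$
By (S.10), $G_{i\tau}\le H$, and $\zeta\chi\to0$,
$$
\rho^+\le\{1+o(1)\}\rho^2+2\zeta\chi\rho\le(1-\eta'/2)\rho,\qquad \psi^+\le2\zeta\chi\psi\le C\zeta M^2=o(1).
$$
Moreover, (S.10) and Lemma S1(b) give $\sum_i(|z_i^+|-\zeta\delta)_+\le\theta+2\zeta\theta\le2\theta$, where the sum is over $0<|i-\tau|\le w$.

It remains to bound $a^+$ from below. By (S.12), (S.15), and (S.16), $a_2\ge c\theta/M^3$. For $t\ge2$, we have $\psi_t=o(1)$, so $\chi_t\le7$ and $a_{t+1}\ge a_t/8$. After a number of iterations that depends only on $\eta'$, we have $\rho_t\le1/20$. From then on, $\chi_t\le a_t/\theta+1/4$, and (S.16) gives $a_{t+1}\ge\min(a_t,\theta/2)$. Hence $a_{t+1}\ge c\theta/M^3\ge\theta/\lambda$, with $c$ independent of $t$. This completes the induction and shows that $\rho_t\to0$ as $t\to\infty$.

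*Step 4: the limit.* Let $\beta$ be a limit point. It is a fixed point by Lemma 2. By Step 3, it has the correct sign at each true jump, and $z_i=0$ whenever $0<|i-\tau|\le w$. By continuity, (S.15) and (S.16) hold at $\beta$, with $a^+=a$ and $\rho=\psi=0$. Thus $a\ge\theta/2$, and so $\theta H\le4\lambda/b$.

Suppose that $z_i\ne0$ at an index farther than $w$ from $S$. Then (S.6) gives $\sqrt{\mu_i}\,|u_i|=\sqrt\lambda$. Let $\tau$ be the nearest jump on one side of $i$, if there is one. By the product formula in Lemma S1(a) and by (S.8), all jumps on that side contribute at most $2\theta G_{i\tau}$ to $|u_i|$. Lemma S1(a) and (c) give
$$
G_{i\tau}\le H\min(1,G_{ii}/w)\le H\sqrt{G_{ii}/w}.
$$
Adding both sides and the noise, and using $\mu_iG_{ii}\le1$, we obtain
$$
\sqrt\lambda\le2T_i+16\lambda/(b\sqrt w)=o(\sqrt\lambda).
$$
This is a contradiction. Hence $\beta\in V_N$, and $\beta$ satisfies (3.2).

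Here $\Omega_N$ averages over blocks, so $\sum_{l\in S}|d_k'\Omega_Nd_l|\le C\lambda^{-6}$. For two limit points, (3.2) gives
$$
\|z-\tilde z\|_\infty\le C\lambda^{-5}b^{-2}\|z-\tilde z\|_\infty.
$$
The limit point is therefore unique, and the iterates converge. Each block borders at most two jumps, so (3.2) also gives $|\hat\beta_B-\bar y_B|\le4\lambda/(b|B|)=o(|B|^{-1/2})$. The normal limit follows. ∎

**Proof of Theorem 3(ii).** Number the jumps from left to right. Give the odd-numbered jumps, which form the set $S'$, the value $\theta=(1-\eta)\Delta$. Give the others the value $n^2$.

The large jumps satisfy $z_\tau\ge n^2/(2+2\xi_0)$ at every iteration. This holds initially. If it holds at some time, Lemma S1(b), with $l=1$, gives $\mu_\tau G_{\tau\tau}\ge\mu_\tau/(2+\mu_\tau)\to1$. Since all jumps are positive, (S.6) and Lemma S1(d) then give
$$
z_\tau^+\ge\mu_\tau G_{\tau\tau}(n^2-2\|\varepsilon\|_\infty)\ge n^2/2 .
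$$
In particular, $G_{\tau\tau}\le C\lambda/n^4$ at every large jump.

Now let $\tau\in S'$ and $|i-\tau|\le w$. Any other jump $\tau'$ is large or is separated from $i$ by a large jump. By Lemma S1(a) and (c), $G_{i\tau'}\le CG_{ii}\lambda/n^4$. The other jumps thus contribute at most $C\lambda G_{ii}/n\le\sqrt{G_{ii}}$ to $u_i$, because $G_{ii}\le n$ and $\lambda=O(n^{1/6})$. Hence (S.9) and (S.10) hold around every $\tau\in S'$, at every iteration.

Let $m_t$ be the Euclidean norm of $(z_i^{(t)})_{|i-\tau|<\ell}$. We have $m_0^2\le C\ell$ and $\theta^2\le C\ell$. By (S.10) and Lemma S1(b), $m_{t+1}\le\theta+\zeta m_t$. Thus $m_t^2\le C\ell$ for all $t$. Another use of Lemma S1(b) gives
$$
1/H\le2/\ell+C\ell/\lambda\le C\ell/\lambda\to0 .
$$
Take $R=2\lceil\lambda/(\ell\gamma)\rceil$. Then $R=o(H)$ and $2\log R=\log\lambda+O(\log\gamma)$. For $|i-\tau|\le R$, Lemma S1(a) shows that $G_{i\tau}$ and $G_{ii}$ both equal $\{1+o(1)\}H$. By (S.9), $u_i=\{1+o(1)\}\theta H$. Consequently, at every iteration, if $z_i\ne0$, then $z_i^+\ne0$ and
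$$
|z_\tau^+/z_i^+|\le\{1+o(1)\}\,|z_\tau/z_i|^2. \tag{S.17}
$$

By (S.7), with probability tending to one, there are $\tau\in S'$ and $0<|i-\tau|\le R$ such that $|Y_i|\ge\theta+Y_\tau+\eta\Delta/2$. Lemma S2(a) and $\eta\le1/3$ give $\theta+Y_\tau>0$ and $|Y_i|\le C\gamma$. Hence $|z_\tau^{(0)}/z_i^{(0)}|\le1-\eta'$, for a constant $\eta'>0$. By (S.17), this ratio tends to zero as $t\to\infty$. Since $|z_i^{(t)}|$ is bounded, $z_\tau^{(t)}\to0$.

If $q=1$, there are no large jumps. The recursion (S.6) depends on $y$ only through $Dy$, and it is odd in $y$. The conclusion therefore holds for either sign of the jump and for any baseline level. ∎
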